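# Quantum Unique Information and Chains of Unbounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauh, Banerjee, Olbrich and Jost proved a triangle inequality for the unique information ($UI$). It implies that passing from Eve's observation to Bob's through a chain of intermediate observers, paying a conditional mutual information at each step, is never cheaper than one optimal step. We determine how far this extends to finite-dimensional quantum systems. No bounded number of steps suffices: for every $k$, there are sources with a classical target on which all $k$-step chains are arbitrarily expensive, while longer chains are arbitrarily cheap. Nevertheless, the infimum over chains of all lengths equals the $UI$ on every classical distribution, and vanishes exactly on the quantum Blackwell order. It satisfies the triangle inequality, yields a nonnegative information decomposition of every tripartite state, and is an additive upper bound on the one-way secret key rate.

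## I. Introduction

In the source model for key agreement [3], [4], Alice, Bob and Eve hold many independent copies of $S$, $Y$ and $Z$. The one-way secret key rate $S_\to(S;Y|Z)$ is the largest rate at which Alice and Bob can obtain a common key hidden from Eve, using public messages from Alice only. The model is also standard when the observations are quantum systems [5].

For classical variables, this rate is bounded above by the *unique information* of Bertschinger et al. [2],
$$UI(S;Y\backslash Z)=\min_Q I_Q(S;Y|Z),\tag{1}$$
where $Q$ ranges over the distributions with the given $(S,Y)$- and $(S,Z)$-marginals. Rauh, Banerjee, Olbrich and Jost [1] list nine properties of this function and prove that
$$UI(S;Y\backslash Z)\le UI(S;Y\backslash Z')+UI(S;Z'\backslash Z).\tag{2}$$
They deduce that the $UI$ lies below the minimum intrinsic information, an upper bound on the two-way rate.

The proof of (2) glues two distributions along a common marginal, which is generally impossible for quantum states. Formula (1) also fails when read literally. Suppose that a bit $S$ selects one of two distinct nonorthogonal pure states, and that Bob and Eve each receive a copy. Given $S$, the only joint state is the product. Hence (1) is positive, although the two observations are equivalent.

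A natural repair is to let Eve process her system for free, and to charge $I(S;C|B)$ whenever her current system $B$ is extended by a system $C$. Write $UI_k$ for the least cost of reaching Bob's observation with $k$ extensions (Definition 3), and put $UI_\infty=\inf_k UI_k$. If all systems involved are classical, (2) shows that one extension is enough. Our first result is that no finite number is enough in the quantum case.

**Theorem 1.** *For every $k\ge1$ and $\delta>0$, there is a state $\rho_{SYZ}$, with $S$ classical and $Y,Z$ pure given $S$, such that*
$$UI_\infty(S;Y\backslash Z)\le\delta,\qquad UI_k(S;Y\backslash Z)\ge1/\delta.$$
*Consequently, $UI_k$ violates the triangle inequality for every finite $k$.*

The saving comes from a quantum Zeno effect, so one might expect $UI_\infty$ to be degenerate. Our second result shows that it is not.

**Theorem 2.** *For finite-dimensional systems, the following hold.*

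*(a) On every classical distribution, $UI_\infty=UI$, even though the intermediate systems may be quantum.*

*(b) Some channel $\Lambda:Z\to Y$ achieves fidelity $F(\rho_{SY},\Lambda(\rho_{SZ}))\ge2^{-UI_\infty(S;Y\backslash Z)}$.*

*(c) $UI_\infty$ satisfies the triangle inequality and the nine properties of [1], in the forms stated in Section II. Asymptotic continuity is asserted only for classical $S$, with $\log|S|$ in place of $\log\min\{|S|,|Y|\}$.*

Quantum information decompositions based on other definitions appear in [6], [7]. We know of no earlier one shown to extend both (1) and (2).

Several ideas used here come from earlier work. The cost of a chain is Touchette's quantum information cost [8], counted in one direction and without the factor $\frac12$. For a single extension, Theorem 2(b) is the Fawzi–Renner inequality [9], and we adapt its operational proof from [10], [11]. Theorem 1 builds on the bounded-round complexity of the AND function. It uses the cut-and-paste argument of Jain, Radhakrishnan and Sen [12], and a protocol of the kind described in [13], which goes back to interaction-free measurement [14]. Those lower bounds need each party to have an input unknown to the other. In our setting, whoever supplies the extensions knows $S$, and hence knows Eve's state exactly. Lemma 7 overcomes this difficulty.

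## II. The Quantum Unique Information and its Properties

All systems are finite-dimensional, and logarithms are to base two. We write $h$ for the binary entropy, $\pi$ for a maximally mixed state, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Distributions are identified with diagonal states.

Fix $\rho_S$. A *view* $B$ is a state $\rho_{SB}$ with marginal $\rho_S$. Different views need not have a joint state. The *Blackwell order* $B\succeq B'$ holds if a channel acting on $B$ maps $\rho_{SB}$ to $\rho_{SB'}$.

**Definition 3.** A *$k$-step chain* from $Z$ to $Y$ is a sequence of views
$$Z\succeq B_1\preceq T_1\succeq B_2\preceq\cdots\succeq B_k\preceq T_k\succeq Y.$$
Its *cost* is $\sum_i[I(S;T_i)-I(S;B_i)]$. The infimum of the cost is $UI_k(S;Y\backslash Z)$, and $UI_\infty=\inf_kUI_k$.

By Stinespring's theorem we may take $T_i=B_iC_i$, so that step $i$ costs $I(S;C_i|B_i)$. Trivial steps are free, so $UI_k$ is nonincreasing in $k$.

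We call $S$ *classical* if the given states are block diagonal in a fixed basis of $S$. Dephasing $S$ then preserves any chain and does not increase its cost. In that case we may take every view to be a family of states $\rho^s_B$.

The cost of a chain is at least its net gain in mutual information. The one-step chains with $B_1$ trivial and $T_1=Y$, or with $B_1=Z$ and $T_1=YZ$, give upper bounds. Thus
$$\max\{0,I(S;Y)-I(S;Z)\}\le UI_\infty(S;Y\backslash Z)\le\min\{I(S;Y),I(S;Y|Z)\}.\tag{3}$$
We number the properties as in [1].

**P.1** (*Consistency*). $I(S;Y)+UI_\infty(S;Z\backslash Y)=I(S;Z)+UI_\infty(S;Y\backslash Z)$.

Indeed, a chain read backwards is a chain from $Y$ to $Z$ with one more step. Reversal exchanges the increases and decreases of mutual information, so it changes the cost by $I(S;Z)-I(S;Y)$.

By (3) and P.1, the shared information $I(S;Y)-UI_\infty(S;Y\backslash Z)$ and the synergistic information $I(S;Y|Z)-UI_\infty(S;Y\backslash Z)$ are nonnegative and symmetric in $Y,Z$. Together with the two unique informations, they sum to $I(S;YZ)$.

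**P.2** (*Blackwell property*). $UI_\infty(S;Y\backslash Z)=0$ if and only if $Z\succeq Y$.

The "if" part is immediate. The converse follows from Theorem 2(b), proved in Section III-A.

### A. Monotonicity properties

**P.3** (*Local operations of Alice and Bob*). Channels on $S$ or on $Y$ do not increase $UI_\infty$.

**P.4** (*Public communication by Alice*). If an instrument on $S$ produces a system $S'$ and a classical outcome $M$ given to all parties, then $UI_\infty(S'M;YM\backslash ZM)\le UI_\infty(S;Y\backslash Z)$.

**P.5** (*Normalization*). A uniform bit $S=Y$ independent of $Z$ has $UI_\infty=1$.

**P.6** (*Additivity*). For $1\le k\le\infty$, $UI_k$ is additive on tensor products of states.

**P.7** (*Asymptotic continuity*). If $S$ is classical in both states and $\|\rho_{SYZ}-\rho'_{SYZ}\|_1\le\epsilon\le\frac12$, then the two values of $UI_\infty$ differ by at most $5h(\epsilon)+5\epsilon\log|S|$.

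**P.8** (*Local operations of Eve*). Channels on $Z$ do not decrease $UI_\infty$.

**P.9** (*No locking*). $UI_\infty(S;Y\backslash ZU)\ge UI_\infty(S;Y\backslash Z)-I(S;U|Z)$. For classical $U$, the loss is at most $H(U)$.

*Proof.* A channel on $S$ maps chains to chains and does not increase any $I(S;C_i|B_i)$. Channels on $Y$ or $Z$ can be absorbed at the ends of a chain. This proves P.3 and P.8.

For P.4, adjoin $M$ to every view and use
$$I(S';C_i|B_iM)\le I(S'M;C_i|B_i)\le I(S;C_i|B_i).$$
Property P.5 follows from (3). For P.9, begin a chain with the step $Z\preceq ZU$.

For P.6, running two chains in parallel gives subadditivity. Conversely, take a chain from $Z_1Z_2$ to $Y_1Y_2$ for a product state, and write
$$I(S_1S_2;C_i|B_i)=I(S_1;C_i|B_i)+I(S_2;C_i|B_iS_1).$$
The first terms sum to the cost of a chain from $Z_1$ to $Y_1$ with target $S_1$, since $Z_2$ can be prepared locally. The second terms sum to the cost of a chain from $Z_2$ to $Y_2$ with target $S_2$ and views $B_iS_1$, $T_iS_1$, since $S_1Z_1$ can be prepared locally. Both chains have the original length.

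Property P.7 is proved in the appendix. ∎

### B. The triangle inequality

**Proposition 4.** *$UI_\infty$ satisfies (2). It is the largest function of two views that satisfies (2) and P.1 and vanishes whenever $Z\succeq Y$.*

*Proof.* Concatenating chains proves (2). If $f$ has the three properties, then $f(S;T\backslash B)=I(S;T)-I(S;B)$ whenever $T\succeq B$. Applying (2) along a chain bounds $f(S;Y\backslash Z)$ by its cost. ∎

## III. Lower Bounds on the Cost of a Chain

### A. Chains of arbitrary length

We use two known results.

*State redistribution* [15]. Let $\varphi_{SACB}$ be pure, with $AC$ held by a sender and $B$ by a receiver, and let $\delta>0$. For all large $n$, they can transfer $C^n$ to the receiver using maximally entangled pairs and one message of at most $n(\frac12I(S;C|B)+\delta)$ qubits. The final state is within trace distance $\delta$ of $\varphi^{\otimes n}$.

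*Multiplicativity* [11]. The quantity $\max_\Lambda F(\rho_{SY},\Lambda(\rho_{SZ}))$, maximized over channels $\Lambda:Z\to Y$, is multiplicative under tensor products.

Let $\psi_{SZA}$ purify $\rho_{SZ}$, and give $A$ to a *helper*. In the protocols below, Eve and the helper share entanglement, and Eve may send anything to the helper for free.

**Lemma 5.** *Suppose that a $k$-step chain has cost $c$, and let $\delta>0$. For all large $n$, there is a protocol in which the helper sends $q\le n(c/2+k\delta)$ qubits, and whose output $\omega_{S^nY^n}$ has the following properties.*

*(i) On input $\psi^{\otimes n}$, it is within trace distance $k\delta$ of $\rho_{SY}^{\otimes n}$.*

*(ii) There is a channel $\Lambda_n:Z^n\to Y^n$ such that, on any input $\tilde\psi$,*
$$\omega_{S^nY^n}\le4^q\,\Lambda_n(\tilde\psi_{S^nZ^n}).\tag{4}$$

*Proof.* Eve implements each channel of the chain by an isometry and sends its environment to the helper. In the absence of errors, the helper holds a purification of $\rho_{SB_i}^{\otimes n}$ before step $i$. By Uhlmann's theorem, a local isometry turns it into a purification of $\rho_{SB_iC_i}^{\otimes n}$. State redistribution then transfers $C_i^n$ to Eve. The errors add, which proves (i).

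Define $\Lambda_n$ by running Eve's operations with all incoming messages, and her halves of the entangled pairs, replaced by maximally mixed states. To prove (4), follow the joint state of $S^n$ and Eve's systems. The helper's operations leave it unchanged, and Eve's operations preserve operator inequalities. When a message $M$ arrives, use
$$\sigma_{GM}\le|M|^2\,\sigma_G\otimes\pi_M.$$
This holds because $\sigma_G\otimes\pi_M$ is the average of the $|M|^2$ conjugates of $\sigma_{GM}$ by Weyl operators on $M$. The factors $|M|^2$ multiply to $4^q$. ∎

*Proof of Theorem 2(b).* Take $k\delta<\frac14$. Fidelity is monotone and homogeneous in each argument, so Lemma 5 gives
$$F\big(\rho_{SY}^{\otimes n},\Lambda_n(\rho_{SZ}^{\otimes n})\big)\ge4^{-q}(1-k\delta)^2.$$
Apply multiplicativity, take $n$th roots, and let $n\to\infty$ and then $\delta\to0$. This gives $\max_\Lambda F(\rho_{SY},\Lambda(\rho_{SZ}))\ge2^{-c}$ for every chain of cost $c$. ∎

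*Proof of Theorem 2(a).* A minimizer in (1) gives a one-step chain, so $UI_\infty\le UI$.

For the converse, let $P$ be the distribution, fix a chain of cost $c$, and take $k\delta<\frac14$ and $\gamma>0$. Let $\mathcal T_Z$ be the set of pairs $(s^n,z^n)$ whose joint type is within $\gamma$ of $P_{SZ}$, and define $\mathcal T_Y$ likewise.

Let $\tilde\psi$ be $\psi^{\otimes n}$ projected onto $\mathcal T_Z$ and normalized. Its distance from $\psi^{\otimes n}$ tends to zero. For large $n$, therefore, the output on $\tilde\psi$ gives $\mathcal T_Y$ probability at least $\frac12$. Moreover, $\tilde\psi_{S^nZ^n}\le2P_{SZ}^n1_{\mathcal T_Z}$.

Let $\lambda(y^n|z^n)$ be the classical channel obtained by measuring the output of $\Lambda_n$. By (4),
$$\frac12\le2\cdot4^q\sum_{y^n,z^n}P^n(z^n)\lambda(y^n|z^n)\sum_{\substack{s^n:\ (s^n,z^n)\in\mathcal T_Z\\ (s^n,y^n)\in\mathcal T_Y}}P^n(s^n|z^n).$$
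For fixed $(y^n,z^n)$, at most $2^{nH_Q(S|YZ)}$ sequences $s^n$ produce a given joint type $Q$. Each has $P^n(s^n|z^n)\le2^{-nH_Q(S|Z)}$. The inner sum is therefore at most
$$(n+1)^{|S||Y||Z|}\,2^{-nu_\gamma},$$
where $u_\gamma$ is the minimum of $I_Q(S;Y|Z)$ over all $Q$ whose two pair marginals are within $\gamma$ of those of $P$. Letting $n\to\infty$ gives $c+2k\delta\ge u_\gamma$. Now let $\delta\to0$. By compactness, $u_\gamma\to UI$ as $\gamma\to0$. ∎

### B. Chains of bounded length

Let $m\ge4$ be even, and let $S=(X,L_0,L_1)$ be uniform on $\{0,1\}\times[d]\times[d]$. Put
$$p_{00}=p_{01}=\tfrac12,\qquad p_{10}=1-m^{-2},\qquad p_{11}=m^{-2}.$$
For $s=(x,\ell_0,\ell_1)$ and $b\in\{0,1\}$, write $e_b=|b,\ell_b\rangle\in\mathbb C^2\otimes\mathbb C^d$. Given $s$, Eve and Bob hold, respectively, the pure states
$$\psi_s=\sum_b\sqrt{p_{xb}}\;e_b,\qquad\phi_s=\sum_b(-1)^{xb}\sqrt{p_{xb}}\;e_b.$$
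A chain must thus change the sign of one rare branch. The labels $\ell_0,\ell_1$ make it expensive to do this by moving amplitude between the branches.

**Proposition 6.** *For this source, $UI_m(S;Y\backslash Z)\le2m\,h(3/m^2)$ for every $d$. For all fixed $m$ and $k$,*
$$\liminf_{d\to\infty}UI_k(S;Y\backslash Z)\ge\frac1{32k^2}.$$

*Proof of the upper bound.* Eve adjoins a qubit $C$ in state $|0\rangle$. Let $R$ be the real rotation by the angle $\pi/m$, and let $J=\mathrm{diag}(1,-1)$. In each of $m$ rounds, Eve applies $R$ to $C$ controlled on $b=1$, and sends $C$ to a helper who knows $s$. The helper applies $J$ if $x=0$, and returns $C$. This defines an $m$-step chain in which $B_i$ is Eve's system without $C$.

If $b=0$, the qubit stays in $|0\rangle$. If $b=1$ and $x=0$, the total operation is $(JR)^m=1$, because $(JR)^2=1$. If $b=x=1$, it is $R^m=-1$. Thus Eve ends with exactly $\phi_s\otimes|0\rangle$.

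In every round, $C$ has weight at most $\frac14\sin^2(\pi/m)+\frac12m^{-2}\le3/m^2$ on $|1\rangle$. Each step therefore costs at most $2H(C)\le2h(3/m^2)$. ∎

For the lower bound, fix $c$, and suppose that $k$-step chains of cost at most $c$ exist along a sequence $d\to\infty$. All limits below refer to this sequence, and $\mathbb E$ denotes the uniform average.

Realize each chain by isometries, as in the proof of Lemma 5 but on one copy and without compression. Eve's isometries do not depend on $s$, and their environments go to the helper. At step $i$, the helper applies an isometry that depends on $s$ and hands over $C_i$. A *stage* is a moment at which Eve holds one of the systems $G=Z$, $B_i$, $B_iC_i$ or $Y$.

At any stage, let $\xi^s$ be the joint vector of Eve and the helper. Let $\xi_b^s$ be the unit vector obtained by applying the same isometries to $e_b$ in place of $\psi_s$, and let $\omega_b^s$ be its marginal on $G$. By linearity,
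$$\xi^s=\sum_b\sqrt{p_{xb}}\;\xi_b^s.$$
For families of vectors, $\xi\approx\xi'$ means $\mathbb E\|\xi^s-\xi'^s\|^2\to0$.

The following lemma says that the two branches stay separate. It is proved in the appendix.

**Lemma 7.** *At every stage, and for $b\in\{0,1\}$, the following hold.*

*(a) For any sequence of channels $\Gamma:G\to Y$, we have $\mathbb E\langle e_{1-b}|\Gamma(\omega_b^s)|e_{1-b}\rangle\to0$.*

*(b) For any sequence of operators $\tau\ge0$ on $G$ with bounded trace, there are projectors $P$ on $G$, depending on $s$ only through $\ell_b$, such that*
$$P\xi\approx\sqrt{p_{xb}}\;\xi_b,\qquad\mathbb E\,\mathrm{tr}(\tau P)\to0.$$

*Proof of the lower bound in Proposition 6.* For fixed labels, write $\xi_{xb}$ for $\xi_b^{(x,\ell_0,\ell_1)}$. The operators $W_i$ and $O_i$ constructed below may depend on the labels.

*Step 1: the helper can change $x$ on the branch $b=0$.* Consider the stage $G=B_iC_i$. For positive operators, let $\beta$ be the Bures distance, that is, the least distance between purifications. It is a metric, and it does not increase under $\rho\mapsto P\rho P$. For states, $\beta^2=2-2\sqrt F$.

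Apply Theorem 2(b) to the part of the chain before this stage. It gives a channel $\Lambda:Z\to G$ with
$$\mathbb E\,\beta\big(\rho^s_G,\Lambda(\psi_s)\big)^2\le2-2^{1-c/2}\le c,$$
where a vector inside $\Lambda$ stands for its pure state.

Take $P$ from Lemma 7(b) with $b=0$ and $\tau=\mathbb E\Lambda(e_1)$. Up to vanishing mean-square Bures distance, $P\rho_G^sP$ equals $p_{x0}\,\omega_0^s$. In the same sense, $P\Lambda(\psi_s)P$ equals $p_{x0}P\Lambda(e_0)P$, because independence of the labels gives $\mathbb E\,\mathrm{tr}(P\Lambda(e_1))\to0$. Since $p_{x0}\ge\frac12$, we obtain
$$\mathbb E\,\beta\big(\omega_0^s,P\Lambda(e_0)P\big)\le\sqrt{2c}+o(1).$$
The operator $P\Lambda(e_0)P$ does not depend on $x$. By the triangle inequality for $\beta$ and Uhlmann's theorem, there are unitaries $W_i$ on the helper's system such that
$$u_i:=\|W_i\xi_{00}-\xi_{10}\|\quad\text{satisfies}\quad\mathbb Eu_i\le\sqrt{8c}+o(1).\tag{5}$$

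*Step 2: Eve can change $b$ when $x=0$.* Consider the stage $G=B_i$, and apply Theorem 2(b) to the rest of the chain. With Jensen's inequality, it gives a channel $\Gamma:G\to Y$ such that
$$\mathbb E\langle\phi_s|\Gamma(\rho_G^s)|\phi_s\rangle\ge2^{-c}\ge1-c.$$
Conditioned on $x=0$, this average is at least $1-2c$.

Put $N=|e_0\rangle\langle e_1|+|e_1\rangle\langle e_0|$ and $O_i=\Gamma^\dagger(N)$, a Hermitian contraction on $B_i$. For $x=0$ we have $N\ge2|\phi_s\rangle\langle\phi_s|-1$. Hence
$$\mathbb E\Big[\tfrac12\sum_b\langle\xi_{0b}|O_i|\xi_{0b}\rangle+\mathrm{Re}\langle\xi_{01}|O_i|\xi_{00}\rangle\Big]\ge1-4c.$$
By Cauchy–Schwarz, $|\langle\xi_{0b}|O_i|\xi_{0b}\rangle|\le2\langle e_{1-b}|\Gamma(\omega_b^s)|e_{1-b}\rangle^{1/2}$, whose mean vanishes by Lemma 7(a). Therefore
$$v_i:=\|O_i\xi_{00}-\xi_{01}\|\quad\text{satisfies}\quad\mathbb Ev_i\le\sqrt{8c}+o(1).\tag{6}$$

*Step 3: cut and paste.* Put $f_i=\|\xi_{11}-W_i\xi_{01}\|$ at the stage $B_iC_i$, and $g_i=\|\xi_{11}-O_i\xi_{10}\|$ at the stage $B_i$. Initially take $W_0=1$, so that $f_0=u_0=0$.

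Eve's next isometry commutes with $W_i$, so it preserves $f_i$ and $u_i$. The helper's isometry at step $i$ commutes with $O_i$. It preserves $g_i$ and $v_i$, because each of these compares two vectors with the same $x$.

For contractions $W$ and $O$ acting on different systems,
$$\|W\xi_{01}-O\xi_{10}\|\le\|\xi_{01}-O\xi_{00}\|+\|W\xi_{00}-\xi_{10}\|.$$
Using this just before and just after step $i$ gives
$$g_i\le f_{i-1}+u_{i-1}+v_i,\qquad f_i\le g_i+u_i+v_i.$$
Summing over $i$,
$$f_k+u_k\le2\sum_{i=1}^k(u_i+v_i).\tag{7}$$

*Step 4: the final sign.* At the last stage Eve's state is pure, so $\xi^s=\phi_s\otimes\alpha_x$ for unit vectors $\alpha_x$ that may depend on the labels. Let $\Pi_b=|e_b\rangle\langle e_b|$. Lemma 7(a) gives $\Pi_b\xi_{1-b}\approx0$, and hence $\Pi_b\xi_b\approx(-1)^{xb}e_b\otimes\alpha_x$. As $\xi_b$ is a unit vector,
$$\xi_{xb}\approx(-1)^{xb}e_b\otimes\alpha_x.$$
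It follows that
$$\mathbb E(f_k+u_k)=\mathbb E\big(\|\alpha_1+W_k\alpha_0\|+\|\alpha_1-W_k\alpha_0\|\big)+o(1)\ge2-o(1).$$
Together with (5)–(7), this gives $2\le4k\sqrt{8c}$, that is, $c\ge1/(32k^2)$. ∎

*Proof of Theorem 1.* Let $n=\lceil33k^2/\delta\rceil$. Choose $m$ with $2m\,h(3/m^2)\le\delta/n$, and then $d$ with $UI_k\ge1/(33k^2)$. By P.6, $n$ copies of this source satisfy both bounds.

If $UI_k$ satisfied (2), we could apply it along any chain and bound each step by its cost. This would give $UI_k\le UI_\infty$, which fails for $\delta<1$. ∎

**Remark 8.** Another natural replacement for (1) is the infimum of $I(S;T)-I(S;Z)$ over all $T$ with $T\succeq Y$ and $T\succeq Z$. It satisfies P.1, vanishes when $Z\succeq Y$, and is at least $UI_1$. By Proposition 4 and Theorem 1, it also violates the triangle inequality.

## IV. Bounds on Secret Key Rates

Devetak and Winter [5] showed that, for any state $\rho_{SYZ}$,
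$$S_\to(S;Y|Z)=\lim_{n\to\infty}\frac1n\sup\big[I(U;Y^n|V)-I(U;Z^n|V)\big],\tag{8}$$
where the classical variables $U,V$ are obtained by measuring and processing $S^n$. The following theorem carries the comparisons of [1] over to quantum sources.

**Theorem 9.** *For every state $\rho_{SYZ}$ and every extension $\rho_{SYZZ'}$,*
$$S_\to(S;Y|Z)\le UI_\infty(S;Y\backslash Z)\le I(S;Y|Z')+I(SY;Z'|Z).$$
*Moreover, $UI_\infty(S;Y\backslash Z)\le I(S;Y|\bar Z)$ whenever $\bar Z$ is the output of a channel on $Z$.*

*Proof.* By (3), P.4 and P.6, the bracket in (8) is at most
$$UI_\infty(UV;Y^nV\backslash Z^nV)\le n\,UI_\infty(S;Y\backslash Z).$$
The second inequality follows from Proposition 4, (3) and $I(S;Z'|Z)\le I(SY;Z'|Z)$. The last assertion follows from P.8 and (3). ∎

In particular, if $\rho_{SYZ}$ is pure, then $\frac12UI_\infty$ is an additive lower bound on the squashed entanglement [16] of $\rho_{SY}$.

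For a classical target, $UI_\infty$ also has an exact operational meaning.

**Corollary 10.** *Let $S$ be classical. In the setting of Lemma 5, the least rate of qubits from the helper that lets Eve convert $\rho_{SZ}^{\otimes n}$ into $\rho_{SY}^{\otimes n}$ with vanishing error is $\frac12UI_\infty(S;Y\backslash Z)$.*

*Proof.* Lemma 5 gives achievability. Conversely, a protocol in which the helper sends $q$ qubits defines a chain of cost at most $2q$ from $Z^n$ to its output. If the error is $t\le\frac12$, then P.6, Proposition 4 and (9) below give
$$n\,UI_\infty(S;Y\backslash Z)\le2q+2h(t)+2tn\log|S|.$$
Divide by $n$, and let $n\to\infty$ and $t\to0$. ∎

## V. Conclusion

The triangle inequality of [1] extends to quantum systems, together with the Blackwell property and the bounds on key rates. The largest consistent extension with the triangle inequality and the Blackwell property is $UI_\infty$. Quantum intermediate systems never lower its value on a classical distribution. When Bob's and Eve's observations are quantum, no fixed chain length approximates it within any multiplicative or additive constant. We have not determined whether $UI_\infty$ is computable, or whether P.7 holds with $\log|Y|$ in place of $\log|S|$.

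## Appendix

*Proof of P.7.* Put $\eta(t)=h(t)+t\log|S|$. We first show that two views $Y,Y'$ of a classical $S$, at trace distance at most $t\le\frac12$, satisfy
$$UI_\infty(S;Y\backslash Y')\le2\eta(t).\tag{9}$$
As in the Alicki–Fannes–Winter argument [17], write $\rho^s+\Delta'_s=\rho'^s+\Delta_s$, where $\Delta_s,\Delta'_s\ge0$ have a common trace $t_s$ of mean at most $t$. Let $W$ be the view given by this sum divided by $1+t_s$.

Let $E$ equal $s$ with probability $t_s/(1+t_s)$, and $\bot$ otherwise, so that $H(E)\le\eta(t)$. Let $T$ consist of $E$ and, when $E=\bot$, the state $\rho^s$. By preparing suitable states when $E=s$, one obtains either $Y$ or $W$ from $T$. Keeping $E$ makes both maps reversible, so each loses at most $H(E)$ bits of information about $S$. Define $T'$ from $\rho'^s$ in the same way. The chain $Y'\preceq T'\succeq W\preceq T\succeq Y$ proves (9).

Next, keep the conditional states fixed and change the prior from $p$ to $p'$, at total variation distance at most $t$. Under $p'$, let $E=\bot$ with probability $\min\{p(s),p'(s)\}/p'(s)$, and let $E=s$ otherwise. Given a chain for $p$, first adjoin $E$, at cost at most $\eta(t)$. Then follow that chain if $E=\bot$, and prepare the required states directly otherwise.

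Only the event $E=\bot$ contributes to the cost of the later steps. An event with the same weights $\min\{p,p'\}$ can be generated from $S$ under $p$. Step $i$ therefore costs at most $I_p(S;C_i|B_iE)\le I_p(S;C_i|B_i)$. So changing the prior increases $UI_\infty$ by at most $\eta(t)$.

To pass from $\rho$ to $\rho'$, first change the prior, with $t=\epsilon/2$. The resulting state is within trace distance $\epsilon$ of $\rho'$. Then change both views, using (9) and Proposition 4. The total increase is at most $\eta(\epsilon/2)+4\eta(\epsilon)\le5\eta(\epsilon)$. Exchanging $\rho$ and $\rho'$ completes the proof. ∎

The proof of Lemma 7 uses two further known results.

*Measured recovery* [10], [18]. For every $\rho_{SBC}$ there is a channel $\mathcal R:B\to BC$ with the following property. For every measurement, the relative entropy of the outcome distribution of $\rho_{SBC}$ with respect to that of $\mathcal R(\rho_{SB})$ is at most $I(S;C|B)$.

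*Integral formula* [19]. For states $\rho,\sigma$, put $E_\gamma(\rho\|\sigma)=\mathrm{tr}(\rho-\gamma\sigma)_+$. Then
$$(\ln2)\,D(\rho\|\sigma)=\int_1^\infty\Big(\frac{E_\gamma(\rho\|\sigma)}{\gamma}+\frac{E_\gamma(\sigma\|\rho)}{\gamma^2}\Big)d\gamma.$$

*Proof of Lemma 7.* We use Le Cam's notion of contiguity. For sequences of positive operators, write $\rho\lhd\sigma$ if $\mathrm{tr}(\sigma M)\to0$ implies $\mathrm{tr}(\rho M)\to0$, for every sequence of tests $0\le M\le1$. This relation is transitive and is preserved by sums and channels.

The binary relative entropy of $a$ with respect to $a'$ is at least $a\log(1/a')-1$. Since each step costs at most $c$, measured recovery therefore gives
$$\rho_{SB_iC_i}\lhd\mathcal R_i(\rho_{SB_i}).\tag{10}$$

At a stage $G$, put $\omega_b=\mathbb E[|s\rangle\langle s|\otimes\omega_b^s]$. We prove the following claim by induction on the stage.

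$(\ast)$ *For each $b$, there are operators $\sigma_b\ge0$ on $XL_bG$, of trace at most one, with $\omega_b\lhd\sigma_b\otimes\pi_{L_{1-b}}$.*

*The claim implies (a) at the same stage.* The test in (a) asks $\Gamma$ to output the label $L_{1-b}$. Its expectation under $\sigma_b\otimes\pi_{L_{1-b}}$ is at most $1/d$.

*The claim implies (b) at the same stage.* Let $\bar p=\mathbb Ep_{xb}$. Measuring $Y$ in the standard basis reveals $L_b$ with probability $\bar p$, so $I(L_b;Y)\ge\bar p\log d$. The remaining steps of the chain increase the information about $L_b$ by at most $c$. Hence
$$I(L_b;G)\ge\bar p\log d-c.$$

Choose a state $\hat\tau$ on $G$ such that a bounded multiple of it dominates both $\tau$ and the $G$-marginal of $\sigma_{1-b}$. Put $\sigma=\pi_{L_b}\otimes\frac12(\rho_G+\hat\tau)$. Then $\rho_{L_bG}\le2d\,\sigma$ and $D(\rho_{L_bG}\|\sigma)\ge I(L_b;G)$.

Let $\lambda=\log d$, and let $P$ project onto the positive part of $\rho_{L_bG}-\lambda\sigma$. It is block diagonal in $L_b$, so it defines a family of projectors on $G$. We have $\mathrm{tr}(\sigma P)\le1/\lambda\to0$. This gives $\mathbb E\,\mathrm{tr}(\tau P)\to0$ and, by $(\ast)$, $P\xi_{1-b}\approx0$.

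The function $E_\gamma(\rho_{L_bG}\|\sigma)$ is nonincreasing in $\gamma$, is at most one, and vanishes for $\gamma\ge2d$. At $\gamma=\lambda$ it is at most $\mathrm{tr}(\rho_{L_bG}P)$. The integral formula thus yields
$$\bar p\ln d-c\ln2\le\ln\lambda+\mathrm{tr}(\rho_{L_bG}P)\ln(2d)+1.$$
Therefore $\mathbb E\|P\xi\|^2\ge\bar p-o(1)$. Since $P\xi_{1-b}\approx0$, this says
$$\mathbb E\big[p_{xb}\|P\xi_b\|^2\big]\ge\mathbb Ep_{xb}-o(1).$$
All $p_{xb}$ are positive constants, so $P\xi_b\approx\xi_b$. This proves (b).

*The induction.* Initially, $\omega_b$ is itself a tensor product with $\pi_{L_{1-b}}$. Eve's channels preserve $(\ast)$. It remains to pass from $B_i$ to $B_iC_i$.

By Cauchy–Schwarz, $|\xi\rangle\langle\xi|\le\sum_b|\xi_b\rangle\langle\xi_b|$, so $\rho_{SB_i}\le\omega_0+\omega_1$ at the stage $B_i$. Combining this with $(\ast)$ and (10),
$$\rho_{SB_iC_i}\lhd\mathcal R_i(\sigma_0)\otimes\pi_{L_1}+\mathcal R_i(\sigma_1)\otimes\pi_{L_0}.\tag{11}$$

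Fix $b$. Take $P$ from (b) at the stage $B_i$, with $\tau$ the $B_i$-marginal of $\mathcal R_i(\sigma_{1-b})$. Since $P$ commutes with the helper's isometry, the relation $P\xi\approx\sqrt{p_{xb}}\,\xi_b$ still holds at the stage $B_iC_i$.

Define $\sigma_b'=P\,\mathcal R_i(\sigma_b)\,P$. This is an operator on $XL_bB_iC_i$ of trace at most one. Suppose that tests $M$ have vanishing expectation under $\sigma'_b\otimes\pi_{L_{1-b}}$. Then the tests $PMP$ have vanishing expectation under both terms on the right of (11). For the term with index $b$ this is the assumption. For the other term it follows from $PMP\le P$ and the choice of $\tau$.

Hence $\mathrm{tr}(\rho_{SB_iC_i}PMP)\to0$. As $P\xi\approx\sqrt{p_{xb}}\,\xi_b$ and $p_{xb}\ge m^{-2}$, we get $\mathrm{tr}(\omega_bM)\to0$ at the stage $B_iC_i$. This is $(\ast)$ for that stage. ∎
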